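# Weakest Qualifications for Approximate Quasi-Weak Robust Efficiency in Uncertain Multi-Objective Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gong and Yu characterized quasi-weak robust ε-efficient solutions by a multiplier rule with one scenario per function, assuming a closed convex cone qualification and concavity of the objectives in the uncertain parameters. We replace both assumptions by a robust support qualification. For at least two objectives and ε ≠ 0, in any smooth reflexive Banach space, this qualification is necessary and sufficient for the characterization to hold under all linear perturbations of the objectives. It is strictly weaker than concavity combined with the basic constraint qualification, which is the weakest constraint qualification for exact solutions. For points whose efficiency requires at least $k\ge2$ objectives we give a further sufficient condition, which is also necessary, in the same perturbation sense, in finite dimensions when the multiplier cone is closed. For objectives concave in the parameters we determine the weakest constraint qualification for every $k$ and every ε. Corresponding saddle point theorems follow.

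**Key words:** *robust multi-objective optimization, approximate optimality condition, weakest constraint qualification, support point, saddle point*

**Mathematics Subject Classification:** *90C25, 90C29, 90C46*

## 1 Introduction

Decision problems often involve several criteria and inexact data. Robust optimization requires feasibility in every scenario and judges each criterion by its worst case. Since exact solutions may fail to exist, one also needs optimality conditions for approximate solutions. Conditions with one scenario per function are of particular interest, because they certify a robust solution by a single instance of the uncertain problem.

Jeyakumar and Li [8] based robust duality on the closedness and convexity of a characteristic cone. Qualifications of this kind were applied to approximate solutions in [9, 10, 16]. Gong and Yu [5, Theorem 3.5] used one to characterize quasi-weak robust ε-efficiency in $\mathbb R^n$, for objectives concave in the uncertain parameters. For exact solutions, the cone condition can be relaxed to the equality $K=N$ between the multiplier cone and the normal cone of the feasible set. This is the basic constraint qualification [12], studied in robust form by Sun, Peng and Guo [17], and it is necessary if the exact rule is to hold for all objectives. Weakest qualifications for exact solutions of smooth multi-objective programs were found in [6, 15]. As for concavity, Lee and Son [11] gave examples showing that it cannot simply be omitted from robust multiplier rules. Convexifying over scenarios, as in [4], avoids concavity but gives up the one-scenario conclusion.

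This paper determines exactly when the conclusion of [5, Theorem 3.5] holds. Following the robust duality literature [3, 8], we call a qualification necessary if it is forced by the validity of the rule for all linear perturbations of the objectives, or for all objectives in a stated class. There are three main results.

1. For at least two objectives and $\varepsilon\ne0$, the rule holds under all linear perturbations if and only if $K$ is dense in $N$ and single scenarios generate the *support points* of certain convex sets (Theorem 3.4). No concavity is assumed, and $K$ may be neither closed nor convex. The equality $K=N$ turns out to be unnecessary, in Hilbert space even for one constraint without uncertainty.
2. If at least $k$ objectives are needed to make a point efficient, it suffices to test the data modulo $(k-1)$-dimensional subspaces. For $k\ge2$ this test is also necessary, provided the space is finite-dimensional and $K$ is closed (Theorem 3.11).
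3. For objectives concave in the parameters, we find the weakest constraint qualification for every $k$ and $\varepsilon$ (Theorem 3.14).

Section 2 fixes the notation and collects standard tools. Section 3 proves the optimality conditions and compares them with earlier ones. Section 4 treats saddle points.

## 2 Notations and Preliminaries

Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $\mathbb B$ is the closed unit ball of $X^*$. The norm is assumed smooth: for each unit vector $d\in X$ there is exactly one $d^*\in\mathbb B$ with $\langle d^*,d\rangle=1$. Euclidean $\mathbb R^n$ and Hilbert spaces are examples. We write $N(x,A)$ for the normal cone of a convex set $A$, and $\partial$ for the convex subdifferential in $x$. The unit simplex of $\mathbb R^l$ is $\Delta$, with vertices $e_1,\dots,e_l$.

A point $z$ of a convex set $Q\subset X^*$ is a *support point* if some unit vector $d\in X$ attains its maximum over $Q$ at $z$. The set of support points is denoted by $\operatorname{supp}Q$.

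**Lemma 2.1.** *Let $Q\subset X^*$ be nonempty and convex.*

(a) *If $z\in Q\setminus\operatorname{supp}Q$, then $\mathbb R_+(Q-z)$ is dense in $X^*$. It equals $X^*$ if $\dim X<\infty$.*

(b) *If $Q$ is closed, each $w\notin Q$ has a nearest point in $Q$, and this is a support point.*

(c) *If $Q$ is closed, and $\operatorname{int}Q\ne\emptyset$ or $\dim X<\infty$, then $\operatorname{supp}Q$ is the boundary of $Q$.*

These are standard consequences of reflexivity and the separation theorem; see [18]. For (b), separate $Q$ from the open ball with centre $w$ and radius $\operatorname{dist}(w,Q)$.

Consider the uncertain problem

$$\text{(UMCOP)}\qquad \min\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{s.t. } x\in C,\ \ g_j(x,v_j)\le0,\ j=1,\dots,m.$$

Here $C\subset X$ is closed and convex, and $u_i,v_j$ range over nonempty compact metric spaces $\mathcal U_i,\mathcal V_j$. The real functions $f_i,g_j$ are jointly continuous and convex in $x\in X$. *Neither convexity of the uncertainty sets nor concavity in the parameters is assumed.* Put

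$$\phi_i(x)=\max_{u\in\mathcal U_i}f_i(x,u),\qquad \mathcal F=\{x\in C: g_j(x,v)\le0\ \ \forall v\in\mathcal V_j,\ \forall j\}.$$

For $c\in(X^*)^l$, the problem $\text{(UMCOP)}_c$ is obtained by adding $\langle c_i,x\rangle$ to $f_i$. Fix $\varepsilon\in\mathbb R^l_+$ and set $r_i=\sqrt{\varepsilon_i}$.

**Definition 2.2** (see [5])**.** A point $\bar x\in\mathcal F$ is a *quasi-weak robust ε-efficient solution*, briefly an *ε-solution*, if no $x\in\mathcal F$ satisfies
$$\phi_i(x)<\phi_i(\bar x)-r_i\|x-\bar x\|,\qquad i=1,\dots,l.$$

Fix $\bar x\in\mathcal F$ and let $\mathcal U_i(\bar x)=\{u\in\mathcal U_i:f_i(\bar x,u)=\phi_i(\bar x)\}$. Define

$$S_i=\partial\phi_i(\bar x),\qquad D_i=\bigcup_{u\in\mathcal U_i(\bar x)}\partial f_i(\bar x,u),\qquad N=N(\bar x,\mathcal F),\qquad Q_i=S_i+N,$$

$$K=N(\bar x,C)+\bigcup\Big\{\sum_{j=1}^m\lambda_j\partial g_j(\bar x,v_j):\ \lambda_j\ge0,\ v_j\in\mathcal V_j,\ \lambda_jg_j(\bar x,v_j)=0\Big\}.$$

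Then $\emptyset\ne D_i\subset S_i$, and $S_i$ is convex and weakly compact. The *multiplier cone* $K$ is a possibly nonconvex cone with $0\in K\subset N$. For $\mu\in\Delta$ put

$$S(\mu)=\sum_i\mu_iS_i,\quad D(\mu)=\sum_i\mu_iD_i,\quad r(\mu)=\sum_i\mu_ir_i,\quad Q(\mu)=S(\mu)+N.$$

Each $Q(\mu)$ is closed and convex, with recession cone $N$.

**Definition 2.3.** The point $\bar x$ satisfies (KKT) if there are $\mu\in\Delta$, $\bar u_i\in\mathcal U_i(\bar x)$, $\bar v_j\in\mathcal V_j$ and $\bar\lambda_j\ge0$ such that $\bar\lambda_jg_j(\bar x,\bar v_j)=0$ for all $j$ and

$$0\in\sum_{i=1}^l\mu_i\partial f_i(\bar x,\bar u_i)+\sum_{j=1}^m\bar\lambda_j\partial g_j(\bar x,\bar v_j)+\sum_{i=1}^l\mu_i\sqrt{\varepsilon_i}\,\mathbb B+N(\bar x,C).\tag{2.1}$$

Equivalently, $0\in D(\mu)+r(\mu)\mathbb B+K$ for some $\mu\in\Delta$.

This is the system (3.4)–(3.6) of [5], since the choice of $\bar u_i$ is immaterial when $\mu_i=0$. The next lemma records known consequences of the hypotheses of [5].

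**Lemma 2.4.** (a) *If $\mathcal U_i$ is a compact convex subset of a normed space and $f_i$ is concave in $u$, then $D_i=S_i$.*

(b) *If $X=\mathbb R^n$ and the robust closed convex cone qualification of [5] holds, then $K=N$.*

*Proof.* (a) For $s\in S_i$ we have $\inf_x\max_u\{f_i(x,u)-\langle s,x-\bar x\rangle\}\ge\phi_i(\bar x)$. The minimax theorem [14] gives $\bar u$ with $f_i(x,\bar u)\ge\phi_i(\bar x)+\langle s,x-\bar x\rangle$ for all $x$. Hence $\bar u\in\mathcal U_i(\bar x)$ and $s\in\partial f_i(\bar x,\bar u)$.

(b) Write $h^*$ for the conjugate of $h$ and $\sigma_A$ for the support function of $A$. The qualification says that
$$\bigcup_{\lambda\ge0,\,v}\operatorname{epi}\Big(\sum_j\lambda_jg_j(\cdot,v_j)\Big)^*+\operatorname{epi}\sigma_C$$
is closed and convex. By the robust Farkas lemma ([5, Lemma 3.4], [10]), its closed convex hull is $\operatorname{epi}\sigma_{\mathcal F}$. Thus each $p\in N$ splits as $p_1+p_2$ with $h^*(p_1)+\sigma_C(p_2)\le\langle p,\bar x\rangle$, for some $h=\sum_j\lambda_jg_j(\cdot,v_j)$. On the other hand,
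$$h^*(p_1)\ge\langle p_1,\bar x\rangle-h(\bar x)\ge\langle p_1,\bar x\rangle,\qquad \sigma_C(p_2)\ge\langle p_2,\bar x\rangle.$$
So equality holds throughout. This gives $h(\bar x)=0$, $p_1\in\partial h(\bar x)$ and $p_2\in N(\bar x,C)$, whence $p\in K$. □

## 3 Approximate Optimality Conditions

We begin with the usual scalarization; compare [5, Theorem 3.1].

**Theorem 3.1.** *The point $\bar x$ is an ε-solution if and only if $0\in Q(\mu)+r(\mu)\mathbb B$ for some $\mu\in\Delta$. In particular, (KKT) implies that $\bar x$ is an ε-solution.*

*Proof.* The continuous convex functions $\psi_i=\phi_i-\phi_i(\bar x)+r_i\|\cdot-\bar x\|$ vanish at $\bar x$. By the convex Gordan theorem [13], whose proof is a separation in $\mathbb R^l$, they are nowhere simultaneously negative on $\mathcal F$ if and only if $\bar x$ minimizes $\sum\mu_i\psi_i$ over $\mathcal F$ for some $\mu\in\Delta$. The subdifferential sum rule gives the first assertion. The second follows from $D_i\subset S_i$ and $K\subset N$. □

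**Definition 3.2.** The *robust support qualification* (RSQ) holds at $\bar x$ if

$$\operatorname{cl}K=N\qquad\text{and}\qquad \operatorname{supp}(S_i+N)\subset D_i+K,\quad i=1,\dots,l.$$

This condition involves neither $\varepsilon$ nor the weights $\mu$, and it tests each objective separately. In $\mathbb R^n$ its second part concerns only the boundary of $S_i+N$.

**Lemma 3.3.** *Under (RSQ), $\operatorname{supp}Q(\mu)\subset D(\mu)+K$ for every $\mu\in\Delta$.*

*Proof.* Let a unit vector $d$ attain its maximum over $Q(\mu)$ at $z$. In any representation $z=\sum\mu_is_i+p$ with $s_i\in S_i$ and $p\in N$, the point $p$ maximizes $d$ over $N$, so $\langle p,d\rangle=0$. Likewise $s_i$ maximizes $d$ over $S_i$ whenever $\mu_i>0$.

For such an $i$, the point $s_i+p/\mu_i$ belongs to $\operatorname{supp}Q_i$. It therefore equals $y_i+q$ with $y_i\in D_i$ and $q\in K$. Replacing $s_i$ by $y_i$ and $p$ by $\mu_iq$ gives another representation of $z$. Doing this in turn for every $i$ with $\mu_i>0$ proves the lemma. □

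**Theorem 3.4.** *Let $\bar x\in\mathcal F$, $l\ge2$ and $\varepsilon\neq0$. The following are equivalent.*

(i) *For every $c\in(X^*)^l$, the point $\bar x$ is an ε-solution of $\text{(UMCOP)}_c$ if and only if it satisfies (KKT) for $\text{(UMCOP)}_c$.*

(ii) *(RSQ) holds at $\bar x$.*

*More generally, (i) implies (ii) for all $l$ and $\varepsilon$, and (ii) implies (i) whenever both of the following hold:*

(H1) *$l\ge2$, or $D_1=S_1$;*

(H2) *$\varepsilon\ne0$, or else $\dim X<\infty$ and $K$ is closed.*

*Proof.* The perturbation translates $S_i$ and $D_i$ by $c_i$ and leaves $K$ and $N$ unchanged.

**(i) ⇒ (ii).** Let $p\in N$, $s\in S_1$ and $t>0$, and take $c_i=-s-tp$ for all $i$. By Theorem 3.1, $\bar x$ is an ε-solution of $\text{(UMCOP)}_c$. Hence $tp\in-s+D(\mu)+r(\mu)\mathbb B+K$ for some $\mu$. Thus $t\operatorname{dist}(p,K)=\operatorname{dist}(tp,K)$ is bounded independently of $t$, and $p\in\operatorname{cl}K$.

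Next, let a unit vector $d$ attain its maximum over $Q_i$ at $z$. Then $d$ is nonpositive on $N$. Take
$$c_i=-z-r_id^*,\qquad c_h=-td^*\quad(h\ne i),$$
where $t>r_h+\sup_{y\in S_h}\|y\|$ for all $h$. Theorem 3.1 with $\mu=e_i$ shows that $\bar x$ is an ε-solution. So
$$0=\sum_h\mu_h(c_h+y_h+r_hb)+p$$
for some $\mu\in\Delta$, $y_h\in D_h$, $b\in\mathbb B$ and $p\in K$.

Pair this equation with $d$. The bracket with $h\neq i$ gives a negative number, $p$ gives a nonpositive number, and the $i$th bracket gives
$$\langle y_i-z,d\rangle+r_i(\langle b,d\rangle-1),$$
a sum of two nonpositive terms. Therefore $\mu=e_i$ and $r_i(\langle b,d\rangle-1)=0$. Smoothness yields $r_ib=r_id^*$, and so $z=y_i+p\in D_i+K$.

**(ii) ⇒ (i).** Since (RSQ) is invariant under the perturbation, we may take $c=0$. By Theorem 3.1, it suffices to derive a contradiction from the assumption that $\bar x$ is an ε-solution at which (KKT) fails. Under this assumption, Lemma 3.3 gives

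$$\|z\|>r(\nu)\qquad\text{for all }\nu\in\Delta,\ z\in\operatorname{supp}Q(\nu).\tag{3.1}$$

The set $M=\{\nu\in\Delta:\operatorname{dist}(0,Q(\nu))\le r(\nu)\}$ is nonempty by Theorem 3.1. It is compact, because boundedness of the $S_i$ makes the distance continuous in $\nu$. By (3.1) and Lemma 2.1(b),

$$0\in Q(\nu)\setminus\operatorname{supp}Q(\nu)\qquad\text{for all }\nu\in M.\tag{3.2}$$

Choose $j$ with $r_j>0$ if $\varepsilon\ne0$, and let $j=1$ otherwise.

*Step 1: $0\in\operatorname{int}Q_j$.* Let $\nu$ maximize $\nu_j$ over $M$. By (3.2) and Lemma 2.1(a), the cone $\mathbb R_+Q(\nu)$ meets $-(S_j+r_j\mathbb B)$. Indeed, by (H2), either the latter set has interior points or the cone is all of $X^*$. Write
$$0=tq+s+r_jb,\qquad t\ge0,\ q\in Q(\nu),\ s\in S_j,\ b\in\mathbb B,$$
and put $\nu'=(t\nu+e_j)/(1+t)$. The point $(tq+s)/(1+t)$ lies in $Q(\nu')$ and has norm at most $r_j/(1+t)\le r(\nu')$. Thus $\nu'\in M$, and maximality forces $\nu=e_j$.

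Now (3.2) gives $0\in Q_j\setminus\operatorname{supp}Q_j$, which proves the claim in finite dimensions. If $r_j>0$, a point $w\notin Q_j$ with $\|w\|\le r_j/2$ would have a nearest point $z\in\operatorname{supp}Q_j$ with $\|z\|\le2\|w\|\le r_j$. This contradicts (3.1), so the claim holds in this case too.

The boundary of $Q_j$ therefore lies in $D_j+K$, by Lemma 2.1(c) and (RSQ). Since the recession cone of $Q_j$ is $N$, we obtain

$$-y\notin N\quad\Longrightarrow\quad -ty\in D_j+K\ \text{ for some }t>0.\tag{3.3}$$

*Step 2: $0\in D_j+N$.* This is clear if $D_j=S_j$ or $N=X^*$. If $N$ is not a subspace, choose $y\in N$ with $-y\notin N$. Then (3.3) gives $0\in D_j+K+ty\subset D_j+N$.

By (H1), the only remaining case is that $l\ge2$ and $N$ is a proper closed subspace. We show that it cannot occur. Take $i\ne j$ and a unit vector $d$ annihilating $N$. It attains its maximum over $Q_i$ at some $z$, and $z+N\subset\operatorname{supp}Q_i$. By (3.1), $z\notin N$. By (RSQ), $z=y+p$ with $y\in D_i$ and $p\in K$, so $-y\notin N$. Now (3.3) gives $0\in tD_i+D_j+K$. Division by $1+t$ yields (KKT), contrary to assumption.

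*Step 3.* If $r_j>0$, Step 2 and $\operatorname{cl}K=N$ give $0\in D_j+r_j\mathbb B+K$. If $\varepsilon=0$, then $K=N$ by (H2), and the same inclusion holds. This is (KKT) with $\mu=e_j$, the desired contradiction. □

**Remark 3.5.** A support point of $S_i+N$ is a sum of support points of $S_i$ and $N$. Hence (RSQ) follows from the two separate conditions

$$\operatorname{supp}S_i\subset D_i\quad(i=1,\dots,l),\tag{3.4}$$
$$\operatorname{cl}K=N,\qquad\operatorname{supp}N\subset K.\tag{3.5}$$

By Lemma 2.4, the assumptions of [5] give $D_i=S_i$ and $K=N$. So Theorem 3.4 contains [5, Theorem 3.5] for all $l$ and $\varepsilon$, as well as its sharpening under the basic qualification $K=N$. The following examples show that neither equality is needed.

**Example 3.6** (robust location)**.** Let $X=\mathcal F=\mathbb R^n$ be Euclidean and $f_i(x,u)=\|x-u\|$, where $\mathcal U_i$ is a closed ball of positive radius centred at $a_i$. These objectives are not concave in $u$. If $\bar x\ne a_i$, then $D_i=S_i$ is a singleton. If $\bar x=a_i$, then $S_i=\mathbb B$ while $D_i$ is the unit sphere.

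Thus (RSQ) holds everywhere, and for $l\ge2$ the system (KKT) characterizes all ε-solutions, for every $\varepsilon$. For $l=1$ and $\varepsilon<1$, (KKT) fails at the minimizer $a_1$. So (H1) cannot be omitted.

**Example 3.7.** Let $X=C=\mathbb R^2$, $\mathcal V=[-1,1]$, $\bar x=0$ and
$$g(x,v)=v^2\big((1+v)x_1+(1-v)x_2\big).$$
Then $\mathcal F=-\mathbb R_+^2$, $N=\mathbb R^2_+$ and $K=\mathbb R^2_+\setminus\{(t,t):t>0\}$. The cone $K$ is neither closed nor convex, but (3.5) holds. Hence (KKT) characterizes ε-efficiency of $\bar x$ for all $\varepsilon\ne0$ and all objectives as in Lemma 2.4(a).

For $\varepsilon=0$ and $f_i=-x_1-x_2$, the point $\bar x$ is a solution and (KKT) fails. So (H2) cannot be omitted.

**Example 3.8** (no uncertainty)**.** Let $X=C$ be the Hilbert space $\ell^2\times\mathbb R$, and let $A(x_n)=(x_n/n)$. Take $\bar x=0$ and the single constraint $g=\sigma_W$, where $W$ is the weakly compact convex set
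$$W=\{(A^2w,-s):\|w\|\le1,\ \|Aw\|\le s\le1\}.$$
Then
$$K=\mathbb R_+W=\{(A^2w,-s):\|Aw\|\le s\},\qquad \mathcal F=\{(x,t):\|Ax\|\le t\}.$$
By the bipolar theorem and the density of the range of $A$,
$$N=\operatorname{cl}K=\{(Ah,-s):\|h\|\le s\}.$$

Suppose that $(Ah,-s)\in\operatorname{supp}N$. Then $\langle h,Ax\rangle=st$ for some nonzero $(x,t)\in\mathcal F$, and $t>0$ because $A$ is injective. Expanding the square gives $\|th-sAx\|^2\le0$. So $h$ lies in the range of $A$, and $(Ah,-s)\in K$. Thus (3.5) holds. However, $(Ah,-\|h\|)\in N\setminus K$ for $h=(1/n)$. Here $K$ is convex and the basic qualification still fails.

We next show that conflict among the objectives lowers the requirements further.

**Definition 3.9.** The *conflict order* of an ε-solution $\bar x$ is the least cardinality of a nonempty $I\subset\{1,\dots,l\}$ such that $\bar x$ remains a solution when only the objectives and tolerances indexed by $I$ are kept.

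Let $\mathcal E_k$ be the family of $(k-1)$-dimensional subspaces $E\subset X^*$ with $E\cap N=\{0\}$. Condition $(\mathrm O_k)$ holds at $\bar x$ if

$$S_i+r_i\mathbb B+N\subset D_i+r_i\mathbb B+K+E\qquad\text{for all }i\text{ and all }E\in\mathcal E_k.$$

Thus every translate of $E$ that meets $Q_i+r_i\mathbb B$ must meet $D_i+r_i\mathbb B+K$. This adapts the classical notion of an opaque set [1]. Clearly $(\mathrm O_k)$ implies $(\mathrm O_{k+1})$.

**Lemma 3.10.** *Let $2\le k\le l$ and $E\in\mathcal E_k$. There are $w_1,\dots,w_l\in E$ with $w_1+\dots+w_k=0$ such that*

$$\Big\|\sum_j\alpha_jw_j\pm p\Big\|\ge\sum_j\alpha_j\qquad(p\in N)\tag{3.6}$$

*for every $\alpha\in\mathbb R^l_+$ that has fewer than $k$ nonzero entries or has $\alpha_1=0$.*

*Proof.* Take a basis $w_2,\dots,w_k$ of $E$. Put $w_1=-(w_2+\dots+w_k)$ and $w_j=w_k$ for $j>k$. Each combination in question omits one of the vectors $w_1,\dots,w_k$. The convex hull of any $k-1$ of these is a compact subset of $E\setminus\{0\}$, so it has positive distance from $N\cup(-N)$. Multiply all $w_j$ by a large constant. □

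**Theorem 3.11.** *Let $\bar x\in\mathcal F$, $\varepsilon\in\mathbb R^l_+$ and $1\le k\le l$. Then $(\mathrm O_k)$ implies the following statement.*

$(\mathrm R_k)$ *For every $c$ such that $\bar x$ is an ε-solution of $\text{(UMCOP)}_c$ of conflict order at least $k$, the point $\bar x$ satisfies (KKT) for $\text{(UMCOP)}_c$.*

*Conversely, if $k\ge2$, $\dim X<\infty$ and $K$ is closed, then $(\mathrm R_k)$ implies $(\mathrm O_k)$.*

*Proof.* Assume $(\mathrm O_k)$. We may take $c=0$. Put $P_i=Q_i+r_i\mathbb B$, so that $P_i$ is convex and $P_i+N=P_i$. Let $h\ge k$ be the conflict order. By Theorem 3.1, after relabelling,

$$0=\sum_{i=1}^h\mu_iz_i,\qquad z_i\in P_i,\quad\mu_i>0.\tag{3.7}$$

By minimality of $h$, no nontrivial nonnegative combination of points from fewer than $h$ of the sets $P_i$ vanishes. For any relation (3.7), with $E'=\operatorname{span}\{z_1,\dots,z_h\}$, this has three consequences.

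(a) *Any $h-1$ of the $z_i$ form a basis of $E'$.* They span $E'$ by (3.7). If they were dependent, adding a suitable multiple of the dependence to (3.7) would remove one weight and keep the others nonnegative. The weight of the omitted vector would remain positive, contradicting minimality.

(b) *$E'\cap N=\{0\}$.* Suppose that $0\neq q\in E'\cap N$, and write $-q=\sum\alpha_iz_i$. By adding a multiple of (3.7), arrange that $\alpha\ge0$ and that some $\alpha_i$ vanishes. Then $\sigma=\sum\alpha_i>0$ and $\sum\alpha_i(z_i+q/\sigma)=0$, again contradicting minimality.

(c) *Any point of $P_j\cap E'$ can replace $z_j$ in (3.7), with new positive weights.* The set
$$\Omega=\Big\{-\sum_{i\ne j}\alpha_iz_i:\alpha_i>0\Big\}$$
is open in $E'$ by (a), and it contains $z_j$. Its relative boundary misses $P_j$ by minimality. So the convex set $P_j\cap E'$ lies in $\Omega$.

We now exchange the vectors one at a time, in the spirit of the proof of the colourful Carathéodory theorem [2]. For $j=1,\dots,h$, proceed as follows. By (a) and (b), the current $E'$ contains a member of $\mathcal E_k$. Hence $(\mathrm O_k)$ provides $a_j\in D_j+r_j\mathbb B$ and $p\in K$ with $a_j+p\in z_j+E'=E'$. By (c), replace $z_j$ with $a_j+p$ and update the weights. If $j<h$, move $p$ to the next vector by the replacement
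$$(a_j+p,\ z_{j+1})\ \longmapsto\ \big(a_j,\ z_{j+1}+(\mu_j/\mu_{j+1})p\big).$$
This preserves (3.7). After the last step, $0=\sum_{i\le h}\mu_ia_i+\mu_hp$ with $p\in K$. Normalizing the weights gives (KKT).

For the converse, it suffices by relabelling to treat $i=1$. Let $E\in\mathcal E_k$ and $s_1\in P_1$. Choose $s_j\in S_j$ for $j\ge2$, and take $w_j$ from Lemma 3.10. For $t>1$ put
$$c_1=-s_1+tw_1,\qquad c_j=-s_j+t^2w_j\quad(j\ge2).$$
Since $w_1+\dots+w_k=0$, the point $\bar x$ is an ε-solution of $\text{(UMCOP)}_c$. Every relation furnished by Theorem 3.1 has the form

$$0=t\mu_1w_1+t^2\sum_{j\ge2}\mu_jw_j+\sum_j\mu_j(a_j-s_j)+p,\tag{3.8}$$

with $\mu\in\Delta$, $a_j\in S_j+r_j\mathbb B$ and $p\in N$. All the norms $\|a_j-s_j\|$ are bounded by a constant $R$ independent of $t$. If fewer than $k$ weights are nonzero, (3.6) gives $t\le R$.

Thus for large $t$ the conflict order is at least $k$, and $(\mathrm R_k)$ gives (3.8) with $a_j\in D_j+r_j\mathbb B$ and $p\in K$. By (3.6) with $\alpha_1=0$,
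$$t^2(1-\mu_1)\le R+t\|w_1\|,$$
so $\mu_1\to1$ as $t\to\infty$. Dividing (3.8) by $\mu_1$, we find
$$\operatorname{dist}(s_1,\ D_1+r_1\mathbb B+K+E)\le R(1-\mu_1)/\mu_1\to0.$$
In finite dimensions $D_1$ is compact, by joint continuity and compactness of $\mathcal U_1(\bar x)$. Also $K+E$ is closed, since $K$ is a closed cone with $K\cap E=\{0\}$. Hence $s_1\in D_1+r_1\mathbb B+K+E$. □

**Corollary 3.12.** *Let $X=\mathbb R^n$ and let $\bar x$ be an ε-solution of conflict order $h$. Then (KKT) holds in each of the following cases:*

(a) *$h=n+1$;*

(b) *$h=n$, $\bar x\in\operatorname{int}\mathcal F$, and every $\mathcal U_i(\bar x)$ is connected;*

(c) *$h=n$, $\operatorname{int}\mathcal F\ne\emptyset$, and $K\ne\{0\}$.*

*Proof.* Condition $(\mathrm O_{n+1})$ is trivial, which gives (a). For $(\mathrm O_n)$, write $E\in\mathcal E_n$ as $d^\perp$. It suffices to prove $\langle S_i+N,d\rangle=\langle D_i+K,d\rangle$. We use the classical formula $S_i=\operatorname{co}D_i$ [7, Section VI.4.4].

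In case (b), $N=K=\{0\}$. The set $D_i$ is connected, being the image of a connected set under an upper semicontinuous map with nonempty convex values. Thus $\langle D_i,d\rangle$ is an interval, and it equals $\langle S_i,d\rangle$.

In case (c), $N$ is pointed and $N\cap d^\perp=\{0\}$. So $d$ has one strict sign on $N\setminus\{0\}$, say positive. Then $\langle K,d\rangle=\langle N,d\rangle=\mathbb R_+$, and $d$ has the same minimum on $D_i$ as on $S_i$. □

**Example 3.13.** (a) In $X=C=\mathbb R^2$, take $g_1=x_1+x_2$ and $g_2=\max\{x_1,0\}^2+\max\{x_2,0\}^2$. At $\bar x=0$ we have $N=\mathbb R^2_+$ and $K=\mathbb R_+(1,1)$, so $K$ is not even dense in $N$. By Corollary 3.12(c), (KKT) nevertheless holds for all objectives for which $\bar x$ has conflict order two.

(b) Let $X=\mathcal F=\mathbb R^n$ be Euclidean and $2\le k\le n+1$. Let $\Pi$ be the orthogonal projection onto a subspace $Y$ of dimension $n-k+2$. Take $f_i(x,u)=\|\Pi x-u\|$, $\mathcal U_i=\mathbb B\cap Y$, $\bar x=0$ and $r_i<1$. Then $S_i=\mathbb B\cap Y$, and $D_i$ is the unit sphere of $Y$. Each $E\in\mathcal E_k$ contains a line of $Y$, so $(\mathrm O_k)$ holds. But $(\mathrm O_{k-1})$ fails for $E=Y^\perp$. Hence the conditions weaken strictly as $k$ grows.

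Finally we isolate the role of the constraints. Here no closedness or dimension assumption is needed.

**Theorem 3.14.** *Fix the constraints, $\bar x\in\mathcal F$, $\varepsilon\in\mathbb R_+^l$ and $1\le k\le l$. The following are equivalent.*

(i) *For all objectives with $D_i=S_i$ for every $i$, in particular those of Lemma 2.4(a), (KKT) holds whenever $\bar x$ is an ε-solution of conflict order at least $k$.*

(ii) *The same holds for all linear objectives without uncertainty.*

(iii) *For every $E\in\mathcal E_k$: if $\varepsilon=0$, then $K+E=N+E$; if $\varepsilon\ne0$, then $K+E$ is dense in $N+E$ and contains $\operatorname{supp}(N+E)$.*

*Proof.* Clearly (i) implies (ii).

**(ii) ⇒ (iii).** Let $E\in\mathcal E_k$ and $p\in N$. Since the sets in (iii) are cones, we may assume $\|p\|\le1/2$. Take $w_j$ from Lemma 3.10, or $w_j=0$ if $k=1$. The convex hull of all the points $p+w_j$ contains $p$. The convex hull of fewer than $k$ of them has distance at least $1/2$ from $N$.

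Consider objectives $f_j(x)=-\langle q_j,x\rangle$. By Theorem 3.1, $\bar x$ is a solution for the subfamily $J$ exactly when $\operatorname{co}\bigcup_{j\in J}(q_j+r_j\mathbb B)$ meets $N$. Condition (KKT) says that this hull, for the full family, meets $K$.

First take $q_j=t(p+w_j)$ with $t>2\rho$, where $\rho=\max_jr_j$. The conflict order is $k$, so $p\in K+E+(\rho/t)\mathbb B$. This proves equality when $\varepsilon=0$, and density when $\varepsilon\ne0$.

Now suppose that a point of $p+E$ is a support point of $N+E$, with supporting unit vector $d$. Then $d$ vanishes on $E$ and at $p$, and is nonpositive on $N$. Take $q_j=p+w_j+r_jd^*$. If $\sum\mu_j(q_j+r_jb_j)\in N$ with $\mu\in\Delta$ and $b_j\in\mathbb B$, then
$$\sum_j\mu_jr_j(1+\langle b_j,d\rangle)\le0.$$
So $b_j=-d^*$ whenever $\mu_jr_j>0$, and the point in question equals $p+\sum\mu_jw_j$. The conflict order is therefore $k$, and (KKT) gives $p\in K+E$.

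**(iii) ⇒ (i).** Let $h\ge k$ be the conflict order. After relabelling, there are $a_i\in D_i+r_i\mathbb B$ such that $T=\operatorname{co}\{-a_1,\dots,-a_h\}$ contains a point $p\in N$. By minimality and Carathéodory's theorem, $T$ is an $(h-1)$-simplex whose relative boundary has distance $\eta>0$ from $N$. We put $\eta=\infty$ if $h=1$. Write $\operatorname{aff}T=p+E'$. Convexity of $\operatorname{dist}(\cdot,N)$ along segments starting at $p$ gives

$$q\in p+E',\quad\operatorname{dist}(q,N)<\eta\quad\Longrightarrow\quad q\in T.\tag{3.9}$$

Since $T$ is bounded, $E'\cap N=\{0\}$. So $E'$ contains some $E\in\mathcal E_k$.

If $p\in K+E'$, then $K$ meets $T$ by (3.9), and (KKT) follows. Otherwise (iii) shows that $\varepsilon\ne0$ and $p\notin\operatorname{supp}(N+E)$, and hence $p\notin\operatorname{supp}(N+E')$. Choose $j$ with $r_j>0$, and $y\in D_j$. By Lemma 2.1(a), there is $a\in y+r_j\operatorname{int}\mathbb B$ with $p-ta\in N+E'$ for all small $t>0$.

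Since $K+E'$ is dense in $N+E'$, we can choose $a(t)\in y+r_j\mathbb B$ and $p(t)\in K$ with $p(t)+ta(t)\in p+E'$. The distance of this point from $N$ tends to zero with $t$. By (3.9), for small $t$ there are convex weights $\nu_i$ such that
$$0=\sum_{i=1}^h\nu_ia_i+ta(t)+p(t).$$
Divide by $1+t$, using convexity of $D_j+r_j\mathbb B$ to merge two terms if $j\le h$. This is (KKT). □

**Remark 3.15.** For $k=1$ there is no restriction on the solution. The weakest constraint qualification is then $K=N$ for $\varepsilon=0$, as known from [12, 17]. For every $\varepsilon\ne0$ it is (3.5), which is strictly weaker by Examples 3.7 and 3.8.

## 4 Approximate Weak Saddle Point Theorems

Put $\mathcal U=\prod_i\mathcal U_i$, $\mathcal V=\prod_j\mathcal V_j$ and $r=(r_1,\dots,r_l)$. Define the vector Lagrangian $L$ by
$$L_i(x,u,v,\lambda)=f_i(x,u_i)+\sum_{j=1}^m\lambda_jg_j(x,v_j),\qquad i=1,\dots,l.$$

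**Definition 4.1.** A point $(\bar x,\bar u,\bar v,\bar\lambda)\in C\times\mathcal U\times\mathcal V\times\mathbb R^m_+$ is a *scenario quasi ε-weak saddle point* if

$$L(\bar x,\bar u,\bar v,\bar\lambda)-L(\bar x,u,v,\lambda)\in\mathbb R^l_+\qquad\forall(u,v,\lambda)\in\mathcal U\times\mathcal V\times\mathbb R^m_+,\tag{4.1}$$

$$L(x,\bar u,\bar v,\bar\lambda)+\|x-\bar x\|r-L(\bar x,\bar u,\bar v,\bar\lambda)\notin-\operatorname{int}\mathbb R^l_{+}\qquad\forall x\in C.\tag{4.2}$$

**Theorem 4.2.** *A point $\bar x\in\mathcal F$ satisfies (KKT) if and only if it extends to a scenario quasi ε-weak saddle point. Consequently, Theorems 3.4, 3.11 and 3.14 remain true, under their respective hypotheses, with (KKT) replaced by this property.*

*Proof.* For feasible $\bar x$, the maximum of $L_i(\bar x,\cdot,\cdot,\cdot)$ is $\phi_i(\bar x)$. Thus (4.1) holds exactly when $\bar u_i\in\mathcal U_i(\bar x)$ for all $i$ and $\bar\lambda_jg_j(\bar x,\bar v_j)=0$ for all $j$. Apply Theorem 3.1 to the objectives $L_i(\cdot,\bar u,\bar v,\bar\lambda)$ on $C$. Together with the sum rule, it shows that (4.2) holds exactly when (2.1) holds for some $\mu\in\Delta$. □

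**Remark 4.3.** At such a saddle point, $\phi_i\ge f_i(\cdot,\bar u_i)$ with equality at $\bar x$. Hence $(\bar x,\bar v,\bar\lambda)$ is a quasi ε-weak saddle point in the sense of [5, Definition 4.1]. So the conclusion of [5, Theorem 4.3] holds under (RSQ), (H1) and (H2).

## 5 Conclusions

For at least two objectives and a nonzero tolerance, the robust support qualification is necessary and sufficient for the one-scenario multiplier rule and saddle point theorem to hold under all linear perturbations. It requires neither concavity in the uncertain parameters nor a closed or convex multiplier cone. At solutions of conflict order at least $k\ge2$, condition $(\mathrm O_k)$ suffices, and it is also necessary in finite dimensions when the multiplier cone is closed. For objectives concave in the parameters, the weakest constraint qualification has been determined for every conflict order and tolerance.
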